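\documentclass[notitlepage,twocolumn,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{bm}
\usepackage{hyperref}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\ee}{\widehat{\mathbf e}}

\begin{document}

\title{Control of Active Brownian Particles: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Few active systems can be steered exactly from one steady state to another in finite time. One of them is the two-dimensional Active Brownian Particle in a harmonic trap, for which Baldovin, Gu\'ery-Odelin and Trizac found protocols connecting steady states of equal stiffness and different activity. Their derivation is a term-by-term calculation on a double series of Laguerre polynomials. We prove their result in a few lines, by writing the position as a multiple of a stationary process plus the position of a passive particle. The proof needs no formula for the steady state. It applies to an overdamped particle in an isotropic harmonic trap of any dimension, whenever the propulsion, apart from its controlled amplitude, is an autonomous stationary process with finite mean speed, independent of the thermal noise.
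\end{abstract}

\maketitle

\textit{Introduction --- }
Self-propelled particles held in a trap settle into steady states that are not of Boltzmann form. Depending on their speed, they gather at the center of the trap or on a ring around it~\cite{Malakar}. In experiments the speed can be set by light~\cite{Buttinoni} and the confinement by sound~\cite{Takatori}. One may therefore ask how to vary these two controls so that a new steady state is reached exactly at a prescribed time. For a passive particle in a harmonic trap the answer is known: the density stays Gaussian, and only its variance has to be steered~\cite{Martinez}. Protocols of this kind are called swift state-to-state transformations~\cite{Review}.

Baldovin, Gu\'ery-Odelin and Trizac~\cite{BGT} found such protocols for the Active Brownian Particle (ABP). They deformed the series for the steady state due to Malakar \emph{et al.}~\cite{Malakar}, inserted it in the Fokker-Planck equation, and matched the terms through several pages of Laguerre identities and index shifts. Frim and DeWeese~\cite{Frim} made the analogous calculation, with Hermite polynomials, for run-and-tumble particles on a line. They arrived at the same protocols and suggested that these might be universal. Later studies include numerical searches~\cite{Casert} and other models and controls~\cite{Manacorda,Olsen,Cheng}. We know of no other proof of the result of Ref.~\cite{BGT}.

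In this Letter we prove it directly from the Langevin equation, using two known ingredients. The first is that, in a harmonic trap, the position is a sum of independent active and thermal parts. This is commonly used to write steady states as convolutions~\cite{Frydel,Gueneau,Sevilla}. The second is the passive protocol of Ref.~\cite{Martinez}. What we add is the observation that, under the driving of Ref.~\cite{BGT}, the active part is a \emph{stationary} process multiplied by the instantaneous activity. Its distribution never has to be computed.

\textit{Model --- }
The particle has position $\mathbf r=(r\cos\varphi,r\sin\varphi)$ and swims along $\ee(\theta)=(\cos\theta,\sin\theta)$. In units where the translational and rotational diffusivities equal one,
\begin{equation}
\label{eq:langevin}
\dot{\mathbf r}=\lambda\,\ee(\theta)-\kappa\,\mathbf r+\sqrt2\,\bm\xi_r\,,\qquad
\dot\theta=\sqrt2\,\xi_\theta\,,
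\end{equation}
with independent standard white noises $\bm\xi_r$ and $\xi_\theta$. The controls are the stiffness $\kappa$ and the activity $\lambda$. Densities are taken with respect to $d^2r\,d\theta/2\pi$, and the Fokker-Planck equation is
\begin{equation}
\label{eq:fp}
\partial_tP=-\nabla\cdot[(\lambda\ee-\kappa\mathbf r)P]+\nabla^2P+\partial_\theta^2P\,.
\end{equation}

For constant controls with $\kappa>0$ there is at most one steady state. Indeed, $\theta$ is uniform in any steady state, so two of them can be realized with the same initial angle and the same noises, and the two positions then approach each other as $e^{-\kappa t}$. The proof below also shows that the steady state exists and has a density $P_s(r,\chi|\kappa,\lambda)$, where $\chi=\theta-\varphi$.

The family of densities used in Ref.~\cite{BGT} is
\begin{equation}
\label{eq:F}
F(r,\chi|\kappa,\lambda,\alpha)=\alpha\,P_s(\sqrt\alpha\,r,\chi|\kappa,\sqrt\alpha\,\lambda)\,,\quad\alpha>0\,.
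\end{equation}
In words, one takes the steady state at activity $\sqrt\alpha\,\lambda$ and divides all positions by $\sqrt\alpha$. In Ref.~\cite{BGT}, $P_s$ is written out as the series of Ref.~\cite{Malakar}. Our argument does not use that series. We nevertheless rederive it in Sec.~I of the Supplemental Material (SM), so that the agreement of the two definitions does not rest on a citation.

\textit{Swift state-to-state transformations --- }
Call a function on $[0,t_f]$ \emph{admissible} if it is positive, continuous and piecewise $C^1$. The main result of Ref.~\cite{BGT} is the following.

\medskip
\noindent\textbf{Theorem.} \emph{Let $\kappa_0>0$ and $\lambda_i\ge0$, let $\ta$ be admissible, and apply the controls}
\begin{subequations}
\label{eq:protocol}
\begin{align}
\kappa(t)&=\frac{\dot{\ta}(t)}{2\ta(t)}+\kappa_0\ta(t)\,,\label{eq:kappa}\\
\lambda(t)&=\lambda_i\exp\int_0^t[\kappa_0-\kappa(t')]\,dt'\,.\label{eq:lambda}
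\end{align}
\end{subequations}
\emph{If the density of the particle is}
\begin{equation}
\label{eq:solution}
P(r,\chi,t)=F\big(r,\chi|\kappa_0,\lambda(t),\ta(t)\big)
\end{equation}
\emph{at $t=0$, then it is so for all $t\in[0,t_f]$. This function solves Eq.~\eqref{eq:fp} at every time at which $\kappa$ is continuous. In particular, if $\ta(0)=\ta(t_f)=1$, the steady state at $(\kappa_0,\lambda_i)$ is carried exactly to the steady state at $(\kappa_0,\lambda_f)$, where $\lambda_f=\lambda(t_f)$.}

\medskip
\noindent\textbf{Proof.} Put $s=1/(\kappa_0\ta)$. Equations~\eqref{eq:protocol} become
\begin{equation}
\label{eq:odes}
\dot s=2-2\kappa s\,,\qquad \dot\lambda=(\kappa_0-\kappa)\lambda\,.
\end{equation}

Let $\mathbf g$ be a passive particle in the same trap, $\dot{\mathbf g}=-\kappa\mathbf g+\sqrt2\,\bm\xi_r$. Start it from a centered isotropic Gaussian with variance $s(0)$ per component, independent of $\theta$ and $\bm\xi_r$. It remains such a Gaussian, and its variance obeys the first of Eqs.~\eqref{eq:odes}, so this variance is $s(t)$.

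Write $\theta(t)=\theta(0)+\sqrt2B(t)$ modulo $2\pi$ for all real $t$, with $\theta(0)$ uniform and $B$ an independent two-sided Brownian motion. This process is stationary, and hence so is the pair $(\mathbf a,\theta)$, where
\begin{equation}
\label{eq:a}
\mathbf a(t)=\int_{-\infty}^te^{-\kappa_0(t-t')}\,\ee(\theta(t'))\,dt'\,.
\end{equation}
Since $\dot{\mathbf a}=\ee-\kappa_0\mathbf a$, the second of Eqs.~\eqref{eq:odes} gives
\begin{equation}
\label{eq:key}
\frac{d}{dt}(\lambda\mathbf a)=\lambda\,\ee-\kappa\,\lambda\mathbf a\,.
\end{equation}
Therefore $\mathbf r=\lambda\mathbf a+\mathbf g$ solves Eq.~\eqref{eq:langevin}, with initial data independent of the later noise. If $\mathbf N$ is a standard Gaussian vector independent of $\theta$, it follows that
\begin{equation}
\label{eq:law}
\big(\mathbf r(t),\theta(t)\big)\overset{\rm law}{=}
\Big(\lambda(t)\,\mathbf a(0)+\frac{\mathbf N}{\sqrt{\kappa_0\ta(t)}}\,,\ \theta(0)\Big)\,.
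\end{equation}

It remains to recognize this law. In the special case $\ta\equiv1$, both the controls and the law are constant in time. So for every $\lambda\ge0$ the steady state at $(\kappa_0,\lambda)$ is the law of $(\lambda\mathbf a(0)+\mathbf N/\sqrt{\kappa_0},\theta(0))$. Now replace $\lambda$ by $\sqrt{\ta}\,\lambda$ and divide the position by $\sqrt{\ta}$, as Eq.~\eqref{eq:F} prescribes. The result is the right side of Eq.~\eqref{eq:law}, which proves Eq.~\eqref{eq:solution}.

Finally we check regularity. Identify vectors with complex numbers and set $b=e^{-i\theta(0)}a(0)$. This variable depends only on $B$, so it is independent of $\theta(0)$, and $|b|\le1/\kappa_0$. The law~\eqref{eq:law} thus has the density
\begin{equation}
\label{eq:mixture}
F=\frac1{2\pi s}\av{\exp\left(-\frac{|re^{-i\chi}-\lambda b|^2}{2s}\right)},
\end{equation}
which is smooth in $(\mathbf r,\theta,\lambda,s)$. Equation~\eqref{eq:fp} holds weakly by It\^o's formula, and hence pointwise wherever $\kappa$ is continuous. \hfill$\square$

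\medskip
Up to Eq.~\eqref{eq:law}, neither the dimension nor the diffusive nature of $\theta$ played any role. Replace $\ee(\theta(t))$ by any measurable stationary process $\mathbf v(t)$ in $\mathbb R^d$ that is independent of the thermal noise and unaffected by the position and the controls. If $\av{|\mathbf v|}<\infty$, the integral~\eqref{eq:a} converges almost surely, and Eq.~\eqref{eq:law} holds with $\mathbf v$ in place of $\theta$. When $\ta=1$, its right side is the steady state, meaning the state of a particle kept at fixed controls since $t=-\infty$. The protocols~\eqref{eq:protocol} therefore connect the steady states of all these models. They include run-and-tumble particles, active Ornstein-Uhlenbeck particles and three-dimensional ABPs. For this class, the universality suggested in Ref.~\cite{Frim} is thus established.

For the planar ABP there is also a converse. Reference~\cite{BGT} starts from the ansatz $F(r,\chi|\tk(t),\tl(t),\ta(t))$ and fixes $\tk=\kappa_0$ to keep the calculation manageable. In Sec.~II of the SM we show that nothing is lost by this choice: every solution of that form with admissible $\tk,\tl,\ta$ is one of those in the theorem.

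\textit{Controlled protocols --- }
For completeness we recover the protocols derived from the theorem in Ref.~\cite{BGT}. Let $\lambda_i,\lambda_f>0$ and $\Lambda=\ln(\lambda_f/\lambda_i)$. When $\ta(0)=\ta(t_f)=1$, the first term of Eq.~\eqref{eq:kappa} integrates to zero, and the condition $\lambda(t_f)=\lambda_f$ reads
\begin{equation}
\label{eq:area}
\Lambda=\kappa_0\int_0^{t_f}(1-\ta)\,dt=\int_0^{t_f}\Big(\kappa_0-\frac1s\Big)dt\,.
\end{equation}
If the stiffness may take any real value, this can be met by an admissible $\ta$ exactly when $\kappa_0t_f>\Lambda$. The polynomial choice of Ref.~\cite{BGT} is
\begin{equation}
\ta(t)=1-\frac{30\Lambda}{\kappa_0t_f^5}\,t^2(t_f-t)^2\,.
\end{equation}
It gives $\kappa(0)=\kappa(t_f)=\kappa_0$, and it is admissible when $\kappa_0t_f>15\Lambda/8$~\cite{Frim}.

\textit{Minimal time --- }
The optimization in Ref.~\cite{BGT} is also easily stated in the variable $s$. Let $\Lambda>0$, and require $\kappa_-\le\kappa(t)\le\kappa_+$, where $0<\kappa_-<\kappa_0<\kappa_+$. Define
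\begin{equation}
s_\pm(t)=\frac1{\kappa_\pm}+\Big(\frac1{\kappa_0}-\frac1{\kappa_\pm}\Big)e^{-2\kappa_\pm t}\,.
\end{equation}
We have $s=1/\kappa_0$ at both ends of the protocol. Integrating $\dot s\le2-2\kappa_-s$ forward from $0$, and $\dot s\ge2-2\kappa_+s$ backward from $t_f$, gives
\begin{equation}
\label{eq:envelope}
s(t)\le\min\{s_-(t),\,s_+(t-t_f)\}\,.
\end{equation}
The first curve rises from $1/\kappa_0$ and the second falls to $1/\kappa_0$, so they cross once, at a time $t^\star$. Equality holds for the protocol with $\kappa=\kappa_-$ before $t^\star$ and $\kappa=\kappa_+$ after it. By Eq.~\eqref{eq:area}, this protocol gives the largest $\Lambda$ for a given $t_f$.

For this protocol the integrand of Eq.~\eqref{eq:area} is positive on $(0,t_f)$. It is nondecreasing in $t_f$, with limit $\kappa_0-1/s_-(t)$, whose integral diverges. The largest $\Lambda$ thus grows continuously and strictly from $0$ to $\infty$ with $t_f$. Hence the two-step protocol is the fastest in the family~\eqref{eq:protocol}. Its times are fixed by $s_-(t^\star)=s_+(t^\star-t_f)$ and by Eq.~\eqref{eq:lambda}, which gives
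\begin{equation}
\Lambda=(\kappa_0-\kappa_-)\,t^\star-(\kappa_+-\kappa_0)(t_f-t^\star)\,.
\end{equation}
(The corresponding equation in the preprint of Ref.~\cite{BGT} has a factor $1/\ta(t^\star)$ inside the logarithm, which should be absent.)

\textit{Conclusions --- }
Each of the two control equations of Ref.~\cite{BGT} has a simple meaning. Equation~\eqref{eq:kappa} is the passive protocol for the thermal part of the position. Equation~\eqref{eq:lambda} ensures that the active part, measured in units of $\lambda(t)$, always feels the same stiffness $\kappa_0$. The argument rests on the linearity of the force, and it does not cover anharmonic traps or general interactions. It also leaves open whether a faster connection exists through densities that are not of the form~\eqref{eq:F}.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

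\begin{center}
{\large\textbf{Supplemental Material for ``Control of Active Brownian Particles: A short proof''}}
\end{center}

\noindent\textbf{Contents:} Section~I shows that the function $F$ of the Letter is the series used in Ref.~\cite{BGT}. Section~II proves the converse of the theorem. The proof in the Letter depends on neither.

\section*{I. Stationary solution}

Fix $\kappa>0$ and put $w=\sqrt{\kappa/2}\,re^{-i\chi}$. For integers $n,l\ge0$ let
\begin{equation}
\phi_{n,l}=\overline{\phi_{n,-l}}=\sqrt{\frac{\kappa}{2\pi}\frac{n!}{(n+l)!}}\;\bar w^{\,l}L_n^l(|w|^2)\,e^{-|w|^2}\,,
\qquad
L_n^l(x)=\sum_{j=0}^n\binom{n+l}{n-j}\frac{(-x)^j}{j!}\,.
\end{equation}
The series of Ref.~\cite{Malakar} is
\begin{equation}
\label{eq:series}
P_s(r,\chi|\kappa,\lambda)=\sum_{m=0}^\infty\lambda^m\sum_{2n+|l|=m}C_{n,l}\,\phi_{n,l}\,,
\end{equation}
where $C_{0,0}=\sqrt{\kappa/2\pi}$, $C_{n,-l}=C_{n,l}$, $C_{-1,l}=0$, and
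\begin{equation}
\label{eq:C}
C_{n,0}=-\frac{C_{n-1,1}}{\sqrt{2\kappa n}}\quad(n>0)\,,\qquad
C_{n,l}=\sqrt{\frac\kappa2}\;\frac{\sqrt{n+l}\,C_{n,l-1}-\sqrt n\,C_{n-1,l+1}}{\kappa(2n+l)+l^2}\quad(l>0)\,.
\end{equation}
Inserted in Eq.~\eqref{eq:F}, it gives Eq.~(3) of Ref.~\cite{BGT}. We show that it is the Taylor series in $\lambda$ of Eq.~\eqref{eq:mixture}, taken at $\kappa_0=\kappa$ and $s=1/\kappa$.

With $u=\sqrt{\kappa/2}\,\lambda b$, that equation reads
\begin{equation}
P_s=\frac\kappa{2\pi}\,e^{-|w|^2}\av{e^{\bar wu}\,e^{w\bar u}\,e^{-u\bar u}}\,.
\end{equation}
Expand the three exponentials. Since $b$ is bounded, the expansion converges absolutely for every $\lambda$ and can be averaged term by term. The coefficient of $u^{n+l}\bar u^n$ is
\begin{equation}
\sum_{j=0}^n\frac{\bar w^{\,j+l}\,w^j\,(-1)^{n-j}}{(j+l)!\,j!\,(n-j)!}=\frac{(-1)^n}{(n+l)!}\,\bar w^{\,l}L_n^l(|w|^2)\,,
\end{equation}
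and that of $u^n\bar u^{n+l}$ is its conjugate. The moments $M_{p,q}=\av{b^p\bar b^q}$ are symmetric in $p$ and $q$, because $B$ and $-B$ have the same law. We obtain Eq.~\eqref{eq:series} with
\begin{equation}
\label{eq:CM}
C_{n,\pm l}=\sqrt{\frac\kappa{2\pi}}\;\frac{(-1)^n(\kappa/2)^{n+l/2}}{\sqrt{n!\,(n+l)!}}\;M_{n+l,n}\,.
\end{equation}

To check Eqs.~\eqref{eq:C}, note that $\av{a^p\bar a^qe^{-i(p-q)\theta}}$ equals $M_{p,q}$ at all times, by stationarity. Since $\dot a=e^{i\theta}-\kappa a$, It\^o's formula gives
\begin{equation}
\label{eq:M}
\left[\kappa(p+q)+(p-q)^2\right]M_{p,q}=p\,M_{p-1,q}+q\,M_{p,q-1}\,,\qquad M_{0,0}=1\,.
\end{equation}
The variable $b$ and the recursion for its moments were studied by Gredat, Dornic and Luck~\cite{Gredat}, whose method was adapted to ABPs in Ref.~\cite{Basu}. Take $(p,q)=(n+l,n)$ and multiply by the prefactor in Eq.~\eqref{eq:CM}. For $l>0$ this is the second of Eqs.~\eqref{eq:C}. For $l=0$, Eq.~\eqref{eq:M} reduces to $\kappa M_{n,n}=M_{n,n-1}$, which is the first.

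\section*{II. Necessity of Eqs.~(\ref{eq:protocol})}

\noindent\textbf{Proposition.} \emph{Let $\tk,\tl,\ta$ be admissible. Suppose that, except at finitely many times, $F(r,\chi|\tk(t),\tl(t),\ta(t))$ solves Eq.~\eqref{eq:fp} with controls $\kappa(t),\lambda(t)$. Then $\tk$ is a constant $\kappa_0$. Moreover, except at finitely many times, $\lambda=\tl$ and Eqs.~\eqref{eq:protocol} hold with $\lambda_i=\tl(0)$.}

\medskip
\noindent\textbf{Proof.} Let $m_p=\av{(re^{-i\chi})^p}$. The function $(re^{-i\chi})^p=(x+iy)^pe^{-ip\theta}$ is harmonic in $\mathbf r=(x,y)$. Integrate Eq.~\eqref{eq:fp} against it and against $r^2$, as the Gaussian decay of Eq.~\eqref{eq:mixture} allows. This gives
\begin{equation}
\label{eq:moments}
\dot m_p=p\lambda\,m_{p-1}-p(\kappa+p)\,m_p\,,\qquad
\frac{d}{dt}\av{r^2}=4+2\lambda\,\mathrm{Re}\,m_1-2\kappa\av{r^2}\,.
\end{equation}
Setting the derivatives to zero yields the moments of $P_s$. By the rescaling~\eqref{eq:F}, those of $F(r,\chi|\tk,\tl,\ta)$ are
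\begin{equation}
\label{eq:values}
m_p=\prod_{j=1}^p\frac{\tl}{\tk+j}\,,\qquad
\av{r^2}=2s+\frac{\tl^2}{\tk(\tk+1)}\,,\qquad\text{where } s=\frac1{\tk\ta}\,.
\end{equation}
The first of Eqs.~\eqref{eq:moments}, divided by $m_p$, now says that for all $p\ge1$
\begin{equation}
p\,\frac{\dot{\tl}}{\tl}-\dot{\tk}\sum_{j=1}^p\frac1{\tk+j}=p\,\frac{\lambda}{\tl}\,(\tk+p)-p\,(\kappa+p)\,.
\end{equation}
Let $p\to\infty$ at fixed $t$, and note that the sum is $O(\ln p)$. The terms of order $p^2$ give $\lambda=\tl$, and those of order $p$ then give $\dot{\tl}=(\tk-\kappa)\tl$. What is left is $\dot{\tk}=0$, so $\tk$ is a constant $\kappa_0$ by continuity. Insert these relations and Eqs.~\eqref{eq:values} in the second of Eqs.~\eqref{eq:moments}. The terms in $\tl^2$ cancel, leaving $\dot s=2-2\kappa s$. We have recovered Eqs.~\eqref{eq:odes}, and hence Eqs.~\eqref{eq:protocol}. \hfill$\square$

\end{document}
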